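# Feedback without measurements: simultaneous control of Vlasov–Poisson plasmas by one external magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional repulsive Vlasov–Poisson system with an external magnetic field as control. The initial datum is only known to lie in an $L^1$-compact set of nonzero, nonnegative $C^2$ functions with common bounds on size and support. We prove that a smooth control which depends continuously on the datum can be imitated, on the same time interval and with arbitrarily small error, by one divergence-free field that does not depend on the datum. For free final time we characterize the continuous target maps with uniformly bounded supports that are uniform $L^p$-limits of the solution operators, $p<\infty$. They are exactly the maps that rearrange each datum without increasing its energy. In particular, one field can bring different plasmas arbitrarily close to the same state, which is impossible without the self-consistent electric field. All results are approximate, and the field strength is not restricted.

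## 1 Introduction

A collisionless plasma of one species in an external magnetic field $B=B(t,x)$ is modelled by

$$
\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\theta. \tag{1}
$$

The unknown $f=f(t,x,v)\ge0$ is the density of particles in the phase space $\mathbb R^3\times\mathbb R^3$. It generates the electric field

$$
E_f=\Gamma*\rho_f,\qquad \Gamma(x)=\frac{x}{|x|^3},\qquad \rho_f=\int f\,dv .
$$

For $B=0$, the theory of classical solutions goes back to Kurth [17] and Batt [5]. Global existence is due to Pfaffelmoser [23], Lions and Perthame [20] and Schaeffer [24]. Knopf [15] extended this theory to (1). Writing $f_{B,\theta}$ for the solution, he studied the problem

$$
\text{minimize}\quad \tfrac12\|f_{B,\theta}(T)-f_d\|_{L^2}^2+\tfrac\lambda2\|D_xB\|_{L^2}^2 \tag{2}
$$

for a given target $f_d$. Knopf and Weber [16] treated fields produced by fixed coils.

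The optimal field in (2) depends on $\theta$, a function of six variables that is hardly ever known. This motivates work on robust control [3] and on feedback from partial observations [25]. We ask how much is lost if the field has to be chosen in advance and nothing is measured.

One expects a substantial loss. If $E_f$ is replaced by a prescribed field, any two solutions of (1) keep their $L^p$-distance, whatever $B$ is. We show that for the nonlinear system nothing is lost. Let $\Theta$ be an *ensemble*, that is, an $L^1$-compact set of nonzero, nonnegative functions in $C^2_c(\mathbb R^6)$ with common bounds on size and support. Let $1\le p<\infty$.

- **One field replaces feedback, with no loss of time** (Theorem 14). Fix $T>0$ and assign continuously to each $\theta\in\Theta$ a compactly supported field $B_\theta$ of class $C^2$ in $x$. Then a single smooth divergence-free field $B$ makes $\sup_\theta\|f_{B,\theta}(T)-f_{B_\theta,\theta}(T)\|_{L^p}$ arbitrarily small. It also reproduces the positions and speeds of all particles on the whole interval.
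- **The closure of the solution operators** (Theorem 20). Let $\theta\mapsto g_\theta\ge0$ be $L^1$-continuous with uniformly bounded supports. This map is a uniform $L^p$-limit of maps $\theta\mapsto f_{B,\theta}(T)$, with $T$ free, if and only if each $g_\theta$ is a rearrangement of $\theta$ with no greater energy.
- **Knowledge of the datum does not improve tracking** (Corollary 21). Take $\lambda=0$ in (2), drop the bound on the field, and let $\theta\in\Theta$ be random. The optimal expected cost is the same whether $B$ is chosen before or after $\theta$ is revealed.
- **A universal field** (Corollary 22). There is one field on $[0,\infty[$ that drives every nonzero, nonnegative $C^3_c$ datum, along a fixed sequence of times, to a state determined by its energy and its symmetric decreasing rearrangement.

For example, $\Theta$ may consist of the translates $\theta_0(x-a,v)$, $|a|\le1$. Then one field moves the plasma arbitrarily close to $\theta_0$ although its position is unknown.

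These results describe what is possible in the model (1), which neglects the electric field induced by $\partial_tB$. We obtain no bound on the size of $B$, and hence no statement on (2) for fixed $\lambda>0$.

Glass [11] and Glass and Han-Kwan [12] proved controllability of the Vlasov–Poisson system by an interior source of particles, for a known datum. For linear Liouville equations, Kazandjian, Pozzoli and Sigalotti [14] proved approximate controllability between equimeasurable densities; see also [2] for volume-preserving flows. In ensemble control [1, 18], one input steers a family of systems whose vector fields depend explicitly on a parameter.

The results closest in spirit concern transformers. Geshkovski, Rigollet and Ruiz-Balet [10] steer finitely many measures to finitely many targets by one nonlinear continuity equation, and Furuya, de Hoop and Peyré [9] obtain a universal approximation theorem by a Stone–Weierstrass argument. There the interaction kernel is part of the control and the flow may compress. In (1) the interaction is fixed and singular, the flow is incompressible, and the control does no work.

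Our proof uses the self-consistent field as a measuring device. Strong pulses before and after a short free flight rotate each velocity by an angle proportional to the local electric field. Small displacements of the plasma in one region change this field in another, so the angle can be made to depend on the remote distribution function. The virial identity shows that the quantities obtained in this way determine the state. In Section 5, a commutator of displacements in two regions then produces all forces that do no net work.

We use the saturation method of geometric control [13], the conjugation of a short drift by large pulses as in [6, 14], and the algebra of rotations from [18]. Other borrowed tools are credited where they occur.

## 2 Notation and preliminaries

### 2.1 Ensembles and configurations

We write $z=(x,v)$, $j_f=\int vf\,dv$, and $\langle\cdot,\cdot\rangle$ for the integral of a product. The energy is

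$$
\mathcal E(f)=\mathcal E_{\rm kin}(f)+\mathcal E_{\rm pot}(f)=\frac12\int|v|^2f\,dz+\frac12\iint\frac{\rho_f(x)\rho_f(y)}{|x-y|}\,dx\,dy .
$$

Two nonnegative functions are *equimeasurable* if their superlevel sets have equal measures. The symmetric decreasing rearrangement $f\mapsto f^*$ on $\mathbb R^6$ is a contraction in $L^p$ [19, Ch. 3].

We put $\omega(r)=r(1+\ln_+(1/r))$. By Osgood's lemma, an inequality $d(t)\le\eta+C\int_0^t\omega(d)\,ds$ on a bounded interval forces $\sup d\to0$ as $\eta\to0$.

Let $\mathbb F_T$ consist of the fields in $C([0,T];C_b^2(\mathbb R^3;\mathbb R^3))$ that vanish outside some ball, with the norm of this space. Let $\mathbb M_T$ consist of the divergence-free fields in $C_c^\infty(]0,T[\times\mathbb R^3;\mathbb R^3)$.

We use the following result [15, Sect. 3.3]. *For $0\le\theta\in C_c^2(\mathbb R^6)$ and $B\in\mathbb F_T$, problem (1) has a unique classical solution $f_{B,\theta}\in C^1([0,T]\times\mathbb R^6)\cap C([0,T];C_b^2)$, and its supports lie in a fixed ball.* The solution is transported by the volume-preserving characteristic flow $Z_{B,\theta}(t)$, and its energy is constant. By time reversal, different data give different solutions at every time.

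**Definition 1.** An *ensemble* is a nonempty set $\Theta$ of nonzero, nonnegative functions in $C_c^2(\mathbb R^6)$ that is compact in $L^1$, bounded in $L^\infty$, and has its supports in a common ball.

We fix an ensemble $\Theta$ and a closed ball $\Omega\subset\mathbb R^6$ containing the supports. Let $\mathbb X=C(\Theta\times\Omega;\mathbb R^6)$, with the supremum norm.

A map $\Omega\to\mathbb R^6$ is *incompressible* if it pushes Lebesgue measure forward to a measure with density at most $1$. A *configuration* is an element $Z=(X,V)\in\mathbb X$ for which every $Z_\theta=Z(\theta,\cdot)$ is incompressible. Configurations form a closed set $\mathcal C\subset\mathbb X$.

The *state* $f^Z_\theta$ is the density of the push-forward of $\theta\,dz$ by $Z_\theta$, and $E^Z_\theta$ is its electric field. States are bounded by $\sup_\Theta\|\theta\|_\infty$. Their energy and their integrals against continuous functions depend continuously on $(\theta,Z)$. We call $Z$ *classical* if each $Z_\theta$ extends to a volume-preserving homeomorphism of $\mathbb R^6$ and each $f^Z_\theta$ is $C^2$.

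The next estimate is of the type used in uniqueness proofs; compare [21]. Its constants involve no derivatives of the configuration.

**Lemma 2.** *Let $(X,V)$ and $(X',V')$ be incompressible maps bounded by $R$, and let $\theta,\theta'\in\Theta$. Put $E(x)=\int_\Omega\Gamma(x-X(z))\theta(z)\,dz$ and define $E'$ likewise. Then $|E|\le C$ and*

$$
|E(x)-E'(x')|\le C\,\omega\big(|x-x'|+\|X-X'\|_\infty\big)+C\|\theta-\theta'\|_{L^4}, \tag{3}
$$

*where $C$ depends only on $R$ and $\Theta$. The same holds if both integrals are restricted to a measurable subset of $\Omega$.*

**Proof.** The push-forward of $dz$ by $X$ or $X'$ has density at most $CR^3$ and support in $\{|y|\le R\}$. As $\Gamma\in L^{4/3}_{\rm loc}$, Hölder's inequality gives the bound on $E$ and reduces (3) to the case $\theta=\theta'$.

Let $d=|x-x'|+\|X-X'\|_\infty$. Where $|x-X|\le2d$ we have $|x'-X'|\le3d$, and both integrals over this set are $O(d)$. Elsewhere the kernels differ by at most $Cd|x-X|^{-3}$, whose integral is $O(\omega(d))$. ∎

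**Lemma 3.** (a) *Let $\theta\mapsto B_\theta\in\mathbb F_T$ be continuous and let $Z^0$ be classical. Solve (1) with the field $B_\theta$ and the datum $f^{Z^0}_\theta$, and compose the characteristic flow with $Z^0_\theta$. This gives a $C^1$ curve of classical configurations that depends continuously on $Z^0$.*

(b) *For $1\le p<\infty$, the map $(\theta,Z)\mapsto f^Z_\theta\in L^p$ is continuous on classical configurations.*

**Proof.** (a) Compare the flows for $(\theta,Z^0)$ and for a nearby pair $(\theta',Z'^0)$. The first is bounded on $\Omega$, say by $R-1$. While the second is bounded by $R$, their uniform distance satisfies

$$
d(t)\le d(0)+C\|\theta-\theta'\|_{L^4}+C\|B_\theta-B_{\theta'}\|_\infty+C\int_0^t\omega(d)\,ds .
$$

By Osgood's lemma the second flow stays close to the first on all of $[0,T]$. Compactness of $\Theta$ and (3) give the claims.

(b) Along a convergent sequence, the states converge weakly in $L^2$ and so do the norms $\|f^Z_\theta\|_{L^2}=\|\theta\|_{L^2}$. The convergence is therefore strong. The common bounds on size and support give the other exponents. ∎

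### 2.2 Invariant sets

Let $S$ be a locally closed subset of a Banach space. A vector $\xi$ is *tangent* to $S$ at $y\in S$ if

$$
h^{-1}\operatorname{dist}(y'+h\xi,S)\to0\qquad\text{as } h\downarrow0,\quad S\ni y'\to y .
$$

These vectors form Clarke's tangent cone $T_S(y)$, a closed convex cone [8, Sect. 2.4]. A continuous vector field $\mathcal X(t,y)$ on $S$ is *regular* if locally $\|\mathcal X(t,y)-\mathcal X(t,y')\|\le C\omega(\|y-y'\|)$. We need a version of the theorem of Nagumo and Martin [22].

**Lemma 4.** (a) *If $\mathcal X$ is regular and everywhere tangent to $S$, then $\dot y=\mathcal X(t,y)$ has a unique local solution in $S$ for each initial value. Conversely, an autonomous regular field with this property is tangent to $S$.*

(b) *Let $S$ be relatively closed in a set $S'$ on which $\mathcal X$ is regular. If $\mathcal X$ is tangent to $S$, every solution in $S'$ that starts in $S$ stays in $S$.*

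**Proof.** Uniqueness follows from Osgood's lemma. For existence we work in a closed ball whose intersection with $S$ is closed and on which $\|\mathcal X\|\le M$.

Let $0<\varepsilon\le1$. From a node $(t,y)$ with $y\in S$, tangency and continuity give $0<h\le\varepsilon$ and a next node $y^+\in S$ with
$$
\|y^+-y-h\mathcal X(s,y)\|\le\varepsilon h\qquad\text{for all } s\in[t,t+h].
$$
Join the nodes by segments. If they accumulate, their limit lies in $S$ and we continue from it. Transfinite induction yields an $(M+1)$-Lipschitz curve $y_\varepsilon$, with countably many nodes, on an interval independent of $\varepsilon$. Almost everywhere $\dot y_\varepsilon=\mathcal X(s,\hat y_\varepsilon)+O(\varepsilon)$, where the last node $\hat y_\varepsilon\in S$ is within $O(\varepsilon)$ of $y_\varepsilon$. By Osgood's lemma these curves converge as $\varepsilon\to0$, and the limit is a solution in $S$.

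For the converse, a solution starting at $y'$ near $y$ persists until it leaves such a ball, and at time $h$ it equals $y'+h\mathcal X(y)+o(h)$. Part (b) follows from (a), uniqueness and relative closedness. ∎

A *standard field* on $\mathcal C$ has the form

$$
\mathcal X(Z)_\theta=W(\theta,Z_\theta)+N(\theta,Z_\theta)\,E^Z_\theta(X_\theta), \tag{4}
$$

where $W$ and $N$ are continuous, and locally Lipschitz in $z$ uniformly in $\theta$. By Lemma 2 it is regular, with constants that are uniform on bounded sets. If it is tangent to a closed set, its flow on that set exists for a time that depends only on $\|Z\|$, and

$$
\|\mathrm e^{h\mathcal X}Z-Z-h\mathcal X(Z)\|\le Ch\,\omega(h), \tag{5}
$$

where $C$ depends only on $\mathcal X$ and $\|Z\|$. The basic example is the *drift* $D(Z)=(V,E^Z(X))$.

## 3 Operations generated by magnetic pulses

**Definition 5.** Let $\mathcal A_T$ be the set of configurations $Z_B(T)=(Z_{B,\theta}(T))_{\theta\in\Theta}$ with $B\in\mathbb M_T$, and let $\mathcal A_0=\{\mathrm{id}\}$. Put

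$$
\mathcal R=\overline{\{(T,Z):T\ge0,\ Z\in\mathcal A_T\}}\subset\mathbb R\times\mathbb X,\qquad \mathcal R_\infty=\overline{\textstyle\bigcup_T\mathcal A_T}\subset\mathbb X .
$$

A map $P$ is *instantaneous* if $(T,Z)\in\mathcal R$ implies $(T,PZ)\in\mathcal R$. A standard field $\mathcal X$ is *feasible at rate $c\ge0$* if $(c,\mathcal X)$ is everywhere tangent to $\mathcal R$. It is *reversible* if $\mathcal X$ and $-\mathcal X$ are both feasible.

Sums of feasible fields are feasible, and their rates add. By (5) and density, a feasible field is also tangent to $\mathcal R_\infty$. Prolonging controls by zero and using (5) shows that $D$ is feasible at rate $1$.

### 3.1 Rotations

For $b\in\mathbb R^3$ let $\hat b$ be the matrix with $\hat bv=v\times b$. A map $R\in C(\Theta\times\mathbb R^3;SO(3))$ acts continuously on $\mathcal C$ by $RZ=(X,R(\theta,X)V)$. This action preserves $\|Z\|$, the charge densities and the energies. We write $\mathrm{Rot}[b]$ for the action of $\exp\hat b$.

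**Lemma 6.** *Let $G\subset C(\Theta\times\mathbb R^3;SO(3))$ contain $I$ and be closed under products and locally uniform limits. Then*
$$
\mathfrak g=\{b:\ \exp(t\hat b)\in G\text{ for all }t\in\mathbb R\}
$$
*is a closed linear space that is stable under the cross product. Moreover, $\mathfrak a=\{\alpha:\alpha e_1,\alpha e_2,\alpha e_3\in\mathfrak g\}$ is a closed algebra of scalar functions.*

**Proof.** The Lie–Trotter and commutator product formulas in $SO(3)$ converge uniformly for bounded generators. This proves the first claim. The second follows from $(\alpha e_1)\times(\alpha'e_2)=\alpha\alpha'e_3$ and its cyclic permutations. ∎

**Lemma 7.** *For every $b\in C(\mathbb R^3;\mathbb R^3)$, the map $\mathrm{Rot}[b]$ is instantaneous.*

**Proof.** First let $b$ be a multiple of $e_1,e_2,e_3$ or $m(x)=(x_1,x_2,-2x_3)$, and let $Z\in\mathcal A_T$. Prolong the control by a pulse $\eta_\tau(t)\tilde b(x)$. Here $\eta_\tau\ge0$ is smooth, has integral $1$ and is supported in $]T,T+\tau[$, while $\tilde b\in C_c^\infty$ is divergence-free and equals $b$ on a large ball.

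The magnetic force does not change speeds. By Lemma 2 the configuration therefore stays bounded for small $\tau$, and the positions move by $O(\tau)$. Thus $\dot V=\eta_\tau V\times b(X(T))+O(1+\tau\eta_\tau)$, and the final configuration tends to $\mathrm{Rot}[b]Z$ as $\tau\to0$. By continuity, $\mathrm{Rot}[b]$ is instantaneous.

Now apply Lemma 6 to the set of instantaneous rotations. For $i\ne j$ we have $e_i\times(e_j\times m)=m_ie_j$. One more cross product with a constant vector gives $m_i\in\mathfrak a$. Hence $\mathfrak a$ contains all polynomials in $x$, and so all continuous functions of $x$. ∎

### 3.2 Localized drifts

**Lemma 8.** (a) *For every bounded smooth matrix field $A(x)$ there is a reversible field*

$$
D_A=\big(A(x)v,\ A(x)^TE+w_A(x,v)\big), \tag{6}
$$

*where $w_A$ is smooth and vanishes wherever $A$ is locally constant.*

(b) *If $(T_0,Z)\in\mathcal R$ and $T>T_0$, then $Z\in\overline{\mathcal A_T}$.*

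**Proof.** Let $R(x)$ be a finite product of smooth exponentials. By Lemma 7, the flow $R^{-1}\mathrm e^{hD}R$ is available at rate $1$. Its generator

$$
D^R=\big(Rv,\ R^TE-R^T(\partial_{Rv}R)v\big)
$$

is therefore feasible. Let $R_0=I$ and let $R_1,R_2,R_3$ be the half turns about the coordinate axes. Their sum is zero, so $\sum_{i=0}^3D^{R_iR}=0$. Hence $D^R$ is reversible, and the zero field is feasible at rate $4$.

(a) The set $SO(3)$ spans all $3\times3$ matrices, and $\sum_j\hat e_j^2=-2I$. So $A$ is a finite sum of terms $a(x)\hat e_jM$, where $M\in SO(3)$ is constant and $a$ is a linear combination of the entries of $A$. After multiplying $A$ by a small constant we can write $a=2\sin\alpha$ with $\alpha$ smooth. Put $R^\pm=\exp(\pm\alpha\hat e_j)M$. Then $R^+-R^-=a\hat e_jM$, and the sum of the fields $D^{R^+}-D^{R^-}$ has the required form.

(b) Since the zero field is feasible at a positive rate, $(T-\tau,Z)\in\mathcal R$ for small $\tau>0$. Approximate this point by an actual control and prolong it by zero up to time $T$. The prolongation changes the configuration by $O(\tau)$. ∎

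The flow of $D_A$ does not move particles located outside $\operatorname{supp}A$, and by uniqueness no particle enters or leaves this set. Where $A=I$ locally, $D_A=D$.

### 3.3 Twists and the local electric field

For a unit vector $\nu$ and $\kappa\in\mathbb R$ define the *twist*

$$
\mathrm{Tw}_{\nu,\kappa}(v)=\exp\big(\kappa(\nu\cdot v)\hat\nu\big)v .
$$

It preserves $|v|$, $\nu\cdot v$ and volume, and its inverse is $\mathrm{Tw}_{\nu,-\kappa}$. We let it act on the velocities of a configuration.

For $(T,Z)\in\mathcal R$ and an open set $O\subset\mathbb R^3$, let $G_O$ be the set of rotations $R$ that equal $I$ on $\Theta\times O$ and satisfy

$$
(T,R'Z)\in\mathcal R\ \Longrightarrow\ (T,RR'Z)\in\mathcal R\qquad\text{for all } R' \text{ with } R'=I\text{ on }\Theta\times O .
$$

Lemma 6 applies to $G_O$ and yields $\mathfrak g_O$ and $\mathfrak a_O$.

**Lemma 9.** (a) *Twists are instantaneous.*

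(b) *For $a\in C(\mathbb R^3)$ and $i,j\in\{1,2,3\}$, the map $Z\mapsto\mathrm{Rot}[a\,(E^Z)_i\,e_j]Z$ is instantaneous.*

**Proof.** (a) Put $b_h=h^{-1}\kappa(\nu\cdot x)\nu$ and consider $\mathrm{Rot}[b_h]\,\mathrm e^{hD}\,\mathrm{Rot}[-b_h]Z$. The first rotation preserves $\|Z\|$ and $\nu\cdot V$. The drift changes $\nu\cdot X$ by $h\,\nu\cdot V+O(h^2)$ and the whole configuration by $O(h)$. So the two angles add up to $\kappa\,\nu\cdot V+O(h)$, and the result tends to $\mathrm{Tw}_{\nu,\kappa}Z$. The time used is $h\to0$.

(b) Consider $\mathrm{Tw}_{\nu,\kappa/h}\,\mathrm e^{hD}\,\mathrm{Tw}_{\nu,-\kappa/h}Z$. The first twist preserves $\|Z\|$, $\nu\cdot V$ and $E^Z$. By (5), the drift changes $\nu\cdot V$ by $h\,\nu\cdot E^Z(X)+O(h\omega(h))$. Hence the result tends to $\mathrm{Rot}[\kappa(\nu\cdot E^Z)\nu]Z$.

Rotations do not change $E^Z$, so $(E^Z)_ie_i\in\mathfrak g_\emptyset$. Cross products with constant vectors give $(E^Z)_i\in\mathfrak a_\emptyset$. By Lemma 7 this algebra also contains $a$, and hence the product. ∎

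## 4 Replacing feedback by a single field

### 4.1 Quantities that the plasma can read

Fix a nonempty open set $O\subset\mathbb R^3$ and put $U=\mathbb R^3\setminus\overline O$. We will read information in $O$ and act on it in $U$.

An *observable* is a real function $\ell(x,f)$ of a point $x\in U$ and a state $f$ with two properties:

- it depends on $f$ only through $\rho_f$ and the restriction of $f$ to $O\times\mathbb R^3$;
- $\ell^Z(\theta,x):=\ell(x,f^Z_\theta)$ is continuous for every configuration $Z$.

Rotations that equal $I$ on $O$ leave $\ell^Z$ unchanged. We call $\ell$ *readable* if $Z\mapsto\mathrm{Rot}[a\ell^Ze_j]Z$ is instantaneous for all $a\in C_c(U)$ and all $j$. By Lemma 9, the components of $E_f(x)$ are readable.

**Lemma 10.** *Let $\ell$ be readable, and let $\mathcal X$ be a reversible field whose coefficients vanish for $x$ outside a compact subset of $O$. Let $\ell'$ be an observable such that, for all $(T,Z)\in\mathcal R$,*
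$$
h^{-1}\big(\ell^{\,\mathrm e^{h\mathcal X}Z}-\ell^Z\big)\to\ell'^{\,Z}\quad\text{locally uniformly on }\Theta\times U\text{ as }h\downarrow0 .
$$
*Then $\ell'$ is readable.*

**Proof.** The flow of $\mathcal X$ moves only particles in $O$, and it depends on the other particles only through their positions. So it commutes with rotations that equal $I$ on $O$.

Starting from $Z$, apply $\mathrm e^{h\mathcal X}$, rotate about $e_j$ by $a\ell/h$, apply $\mathrm e^{-h\mathcal X}$, and rotate by $-a\ell/h$. Each time $\ell$ is evaluated at the current configuration. The result is exactly

$$
\mathrm{Rot}\big[a\,h^{-1}\big(\ell^{\,\mathrm e^{h\mathcal X}Z}-\ell^Z\big)e_j\big]Z,
$$

and the time used is $O(h)$. Now let $h\to0$. ∎

For smooth $\varphi$ put $\Lambda_f(\varphi)=\langle v\cdot\partial_x\varphi+E_f\cdot\partial_v\varphi,f\rangle$. A state $f$ is *unbalanced in $O$* if $\Lambda_f(F(x)\cdot v)\ne0$ for some $F\in C_c^\infty(O;\mathbb R^3)$. This means that pressure and electric force do not cancel in $O$. Because the interaction is repulsive, the virial identity gives

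$$
\Lambda_f(x\cdot v)=2\mathcal E_{\rm kin}(f)+\mathcal E_{\rm pot}(f)\ge\mathcal E(f)>0 . \tag{7}
$$

So every state is unbalanced in $\mathbb R^3$.

**Lemma 11.** *Let $x_0\in U$ and let $f,f'$ be states, with $f$ unbalanced in $O$. If $\ell(x_0,f)=\ell(x_0,f')$ for all readable $\ell$, then $f=f'$ almost everywhere on $O\times\mathbb R^3$.*

**Proof.** *Step 1 – First and second derivatives of the field.* Let $A\in C_c^\infty(O;\mathbb R^{3\times3})$ and let $\mathrm{Tw}$ be a twist. The generator of $\mathrm{Tw}^{-1}\mathrm e^{hD_A}\mathrm{Tw}$ is reversible, and its spatial component is $A(x)\mathrm{Tw}(v)$. We differentiate the first component of $E_f(x)$ along this flow. The kernel is smooth here, since $x\in U$ has positive distance from $\operatorname{supp}A$. By Lemma 10, the observable $\langle\varphi_x,f\rangle$ is readable, where

$$
\varphi_x(y,w)=-e_1\cdot\nabla\Gamma(x-y)A(y)\mathrm{Tw}(w).
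$$

Next we differentiate along $D_{\chi I}$, where $\chi\in C_c^\infty(O)$ equals $1$ near $\operatorname{supp}A$. This shows that $\Lambda_f(\varphi_x)$ is readable.

The matrix $\nabla\Gamma(x)=|x|^{-3}(I-3x\otimes x/|x|^2)$ is invertible. Let $a\in C_c^\infty(O)$ and let $g$ be a component of a twist. Then we can choose $A$, with the same support as $a$, so that $\varphi_{x_0}=a(y)g(w)$. Hence

$$
\langle ag,f-f'\rangle=0,\qquad \Lambda_f(ag)=\Lambda_{f'}(ag). \tag{8}
$$

The case $\kappa=0$ gives the functions $g(w)=w_k$.

*Step 2 – Two more derivatives.* Fix $y_0\in O$ and choose $F$ with $\Lambda_f(F\cdot v)\ne0$. Cutting off $F$ in a ball of radius $r$ about $y_0$ changes this number by $O(r^2)$, because $f$ and $E_f$ are bounded and $f$ has compact support. So we may assume that $F$ vanishes near $y_0$. Put

$$
A'(y')=-\nabla\Gamma(y_0-y')^{-1}e_1\otimes F(y'),\qquad \varphi'_y(y',w)=-\nabla\Gamma(y-y')A'(y')w .
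$$

Choose $\chi'\in C_c^\infty(O)$ equal to $1$ near $\operatorname{supp}F$ and to $0$ near $y_0$. Let $a$ be supported in a small ball about $y_0$ that does not meet $\operatorname{supp}\chi'$.

The flows of $D_{A'}$ and $D_{\chi'I}$ do not change $f$ over this ball. Along the first, $E_f(y)$ has derivative $\langle\varphi'_y,f\rangle$. Along the second, this vector has derivative $H_f(y):=\Lambda_f(\varphi'_y)$, taken componentwise. Both derivatives are uniform for $y$ in the ball. Applying Lemma 10 twice to $\Lambda_f(\varphi_x)$ shows that $\langle H_f\cdot\partial_w\varphi_x,f\rangle$ is readable.

By (8), $H_f=H_{f'}=:H$ on the ball. The function $H$ is continuous, and $e_1\cdot H(y_0)=\Lambda_f(F\cdot v)\ne0$. Put $u=f-f'$. For almost every $y$ near $y_0$ we obtain $H(y)\neq0$ and

$$
\int g(w)\,u(y,w)\,dw=0,\qquad H(y)\cdot\int\nabla g(w)\,u(y,w)\,dw=0 . \tag{9}
$$

Using a countable dense set of parameters $(\nu,\kappa)$, we may take the exceptional set independent of $g$.

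*Step 3 – Fourier inversion.* Let $\mu\in\mathbb C^3\setminus\{0\}$ satisfy $\hat\nu\mu=-i\mu$. Its real and imaginary parts span $\nu^\perp$. By linearity, (9) holds for

$$
g(w)=\mu\cdot\mathrm{Tw}_{\nu,\kappa}(w)=\mathrm e^{i\kappa\nu\cdot w}\,\mu\cdot w,\qquad \nabla g=i\kappa\nu g+\mu\,\mathrm e^{i\kappa\nu\cdot w}.
$$

Hence $(H(y)\cdot\mu)\int\mathrm e^{i\kappa\nu\cdot w}u(y,w)\,dw=0$. The first factor is nonzero unless $\nu$ is parallel to $H(y)$. So the Fourier transform of $u(y,\cdot)$ vanishes off a line, and $u(y,\cdot)=0$. Since $y_0\in O$ was arbitrary, the proof is complete. ∎

For $\alpha\in C_c(\Theta\times\mathbb R^3)$, let $\operatorname{osc}_\delta\alpha$ be the supremum of $|\alpha(\theta,x)-\alpha(\theta',x)|$ over all $x$ and all pairs with $\|\theta-\theta'\|_{L^1}\le\delta$.

**Lemma 12.** *Let $(T,Z)\in\mathcal R$ and $\delta>0$. Assume that every $f^Z_\theta$ is unbalanced in $O$, and that $f^Z_\theta$ and $f^Z_{\theta'}$ differ on $O\times\mathbb R^3$ whenever $\|\theta-\theta'\|_{L^1}\ge\delta$. Let $\alpha\in C_c(\Theta\times\mathbb R^3)$ vanish on $\Theta\times O$. Then there is a continuous $\tilde\alpha$ with*
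$$
\|\tilde\alpha-\alpha\|_\infty\le\operatorname{osc}_\delta\alpha\qquad\text{and}\qquad(T,\mathrm{Rot}[\tilde\alpha e_j]Z)\in\mathcal R,\quad j=1,2,3 .
$$

**Proof.** Take a sequence $(\varphi_k)$ in $C_c(O\times\mathbb R^3)$ that is dense in $L^1(O\times\mathbb R^3)$, and put

$$
d_O(\theta,\theta')=\sum_k2^{-k}\min\{1,|\langle\varphi_k,f^Z_\theta-f^Z_{\theta'}\rangle|\}.
$$

This is a continuous pseudometric. By compactness there is $r>0$ such that $d_O(\theta,\theta')<r$ implies $\|\theta-\theta'\|_{L^1}<\delta$. Cover $\Theta$ by finitely many $d_O$-balls of radius $r$ with centres $\theta_k$. Let $\chi_k$ be the partition of unity obtained by normalizing the functions $(r-d_O(\cdot,\theta_k))_+$. Then $\tilde\alpha=\sum_k\chi_k(\theta)\alpha(\theta_k,x)$ satisfies the error bound and belongs to $C_0(\Theta\times U)$.

The closed algebra $\mathfrak a_O$ contains $a$ and $a\ell^Z$ for all $a\in C_c(U)$ and all readable $\ell$. These functions have no common zero in $\Theta\times U$. If they do not separate $(\theta,x)$ from $(\theta',x')$, then $x=x'$, and $d_O(\theta,\theta')=0$ by Lemma 11. In that case $\tilde\alpha$ takes the same value at both points. The Stone–Weierstrass theorem gives $\tilde\alpha\in\mathfrak a_O$, which proves the claim. ∎

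### 4.2 Rotations that depend on the datum

Lemma 12 does not act in the region where it reads, so we use it twice with different regions. The first rotation could erase the differences that the second has to read. We prevent this by adding a small oscillating signature of $\theta$ to the angle.

**Proposition 13.** *For every $b\in C(\Theta\times\mathbb R^3;\mathbb R^3)$, the map $\mathrm{Rot}[b]$ is instantaneous.*

**Proof.** By Lemma 6 and continuity, it suffices to show $(T,\mathrm{Rot}[\alpha e_j]Z)\in\mathcal R$ for $Z\in\mathcal A_T$ and $\alpha\in C_c(\Theta\times\mathbb R^3)$. The states $f_\theta=f^Z_\theta$ are $C^2$, pairwise different and $L^1$-continuous in $\theta$. We write $f^{[\beta]}$ for the state $f$ with velocities rotated about $e_j$ by the angle $\beta(x)$. Fix $\varepsilon>0$ and choose $\delta>0$ with $\operatorname{osc}_\delta\alpha\le\varepsilon$.

*Step 1 – The signature.* Let $\theta_1,\dots,\theta_m$ be a $\delta/3$-net in $\Theta$. Let $\phi(\theta,\cdot)$ be the $1$-periodic piecewise affine function with value $0$ at $0$ and value $c\|\theta-\theta_k\|_{L^1}$ at $k/(m+1)$. Here $c>0$ is so small that $|\phi|\le1$. If $\|\theta-\theta'\|_{L^1}\ge\delta$, the function $\phi(\theta,\cdot)-\phi(\theta',\cdot)$ is not constant. Put

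$$
\alpha_n(\theta,x)=\alpha(\theta,x)+\varepsilon\chi_0(x)\phi(\theta,nx_1),
$$

where $\chi_0\in C_c(\mathbb R^3;[0,1])$ equals $1$ for $|x|\le\|Z\|$. We claim that, for large $n$, the rotated states $f_\theta^{[\alpha_n(\theta,\cdot)]}$ are different for all pairs at distance at least $\delta$.

Otherwise we find equality, along a subsequence, for pairs that converge to some $(\theta,\theta')$ with $\|\theta-\theta'\|_{L^1}\ge\delta$. Rotations are isometries of $L^1$, and $f_\theta$ is uniformly continuous. Periodic averaging therefore gives

$$
\int_0^1\big\|f_\theta^{[\beta+\varepsilon\phi(\theta,s)-\varepsilon\phi(\theta',s)]}-f_{\theta'}\big\|_{L^1}\,ds=0,\qquad\beta=\alpha(\theta,\cdot)-\alpha(\theta',\cdot).
$$

So $f_\theta$ is invariant under an interval of constant angles, and hence under all rotations about $e_j$. This gives $f_\theta=f_{\theta'}$, a contradiction.

Fix such an $n$, and put $\alpha^*=\alpha_n$ and $\tilde f_\theta=f_\theta^{[\alpha^*(\theta,\cdot)]}$. By compactness there is $\gamma>0$ with

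$$
\|\tilde f_\theta-\tilde f_{\theta'}\|_{L^1}\ge\gamma\qquad\text{whenever }\|\theta-\theta'\|_{L^1}\ge\delta. \tag{10}
$$

*Step 2 – Reading in a small set.* Let $r>0$ and $0<\eta\le\varepsilon$ be small, and choose $\delta_1>0$ with $\operatorname{osc}_{\delta_1}\alpha^*\le\eta$. Take a dense sequence $(q_k)$ in $\mathbb R^3$ and put

$$
O_l=\bigcup_{k\le l}B_{r2^{-k}}(q_k),\qquad N_l=\bigcup_{k\le l}\overline{B_{2r2^{-k}}(q_k)}.
$$

The union of the sets $O_l$ is open and dense. By (7), the continuous function $\rho_{f_\theta}E_{f_\theta}-\operatorname{div}_x\int v\otimes v\,f_\theta\,dv$ does not vanish identically. So $f_\theta$ is unbalanced in some $O_l$. Likewise, two different states differ over some $O_l$. Both properties are open in the parameters and persist as $l$ grows. By compactness, the assumptions of Lemma 12 hold for $O_l$ and $\delta_1$ once $l$ is large.

Let $\chi:\mathbb R^3\to[0,1]$ be continuous, equal to $0$ on $O_l$ and to $1$ outside $N_l$. Lemma 12 gives $\tilde\alpha_1$ with $|\tilde\alpha_1-\chi\alpha^*|\le\eta$ such that $Z^1=\mathrm{Rot}[\tilde\alpha_1e_j]Z$ satisfies $(T,Z^1)\in\mathcal R$.

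*Step 3 – Reading in the complement.* We check the assumptions of Lemma 12 for $Z^1$, $\delta$ and $O'=\mathbb R^3\setminus N_l$. The following estimates do not depend on $l$.

On $O'$, the angles $\tilde\alpha_1$ and $\alpha^*$ differ by at most $\eta$. The family $(f_\theta)$ is compact in $L^1$. So the states of $Z^1$ converge to $\tilde f_\theta$ in $L^1(O'\times\mathbb R^3)$ as $\eta\to0$, uniformly in $\theta$. Also $|N_l|\le Cr^3$. By (10), the separation assumption holds if $\eta$ and $r$ are small.

Multiplying cut-off functions of the single balls gives $\zeta\in C_c^\infty(O')$ such that $1-\zeta$ and $\nabla\zeta$ have $L^1$-norm at most $Cr^2$ on $\{|x|\le\|Z\|\}$. By (7), each state $f$ of $Z^1$ satisfies

$$
\Lambda_f(\zeta(x)\,x\cdot v)\ge\min_\Theta\mathcal E-Cr^2>0
$$

for small $r$. So these states are unbalanced in $O'$.

The function $(1-\chi)\alpha^*$ vanishes on $O'$, and its $\delta$-oscillation is at most $3\varepsilon$. Lemma 12 gives $\tilde\alpha_2$ within $3\varepsilon$ of it such that $(T,\mathrm{Rot}[(\tilde\alpha_1+\tilde\alpha_2)e_j]Z)\in\mathcal R$. Since $|\tilde\alpha_1+\tilde\alpha_2-\alpha|\le5\varepsilon$ and $\mathcal R$ is closed, the claim follows. ∎

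### 4.3 The imitation theorem

**Theorem 14.** *Let $\Theta$ be an ensemble with supports in a closed ball $\Omega$, let $T>0$, and let $\theta\mapsto B_\theta\in\mathbb F_T$ be continuous. Write $\bar Z_\theta=(\bar X_\theta,\bar V_\theta)=Z_{B_\theta,\theta}$. For every $\varepsilon>0$, $1\le p<\infty$ and finite set $I\subset[0,T]$ there is one field $B\in\mathbb M_T$ such that, for all $\theta\in\Theta$:*

(a) *for $t\in I$,*
$$
\|f_{B,\theta}(t)-f_{B_\theta,\theta}(t)\|_{L^p}+\sup_\Omega|Z_{B,\theta}(t)-\bar Z_\theta(t)|<\varepsilon;
$$

(b) *on $[0,T]\times\Omega$,*
$$
|X_{B,\theta}-\bar X_\theta|+\big||V_{B,\theta}|-|\bar V_\theta|\big|<\varepsilon .
$$

**Proof.** By Lemma 3, $\bar Z$ is a curve in $\mathcal C$. It solves the regular equation

$$
\dot Z=D(Z)+\big(0,V\times B_\theta(t,X)\big).
$$

For fixed $t$, the flow of the second field is $\mathrm{Rot}[hB_\theta(t,\cdot)]$. By Proposition 13 this field is feasible at rate $0$, so the sum is feasible at rate $1$. Lemma 4 gives $(t,\bar Z(t))\in\mathcal R$ for all $t$. Applying Lemma 8(b) for $t\uparrow T$, we obtain $\bar Z(T)\in\overline{\mathcal A_T}$.

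Now take a grid $0=t_0<\dots<t_N=T$ that contains $I$. Suppose that $B$ has been constructed on $[0,t_k]$. The states $f_{B,\theta}(t_k)$ form an ensemble, and they determine $\theta$ continuously. We apply what we have just proved to this ensemble on $[t_k,t_{k+1}]$, with a ball that contains the image of $\Omega$. By Lemma 3(a), the error at $t_{k+1}$ tends to zero with the error at $t_k$ and the new approximation error. So all errors on the grid can be made arbitrarily small. Lemma 3(b) then gives (a).

While the configuration is bounded, $X$ and $|V|$ change at a speed that is bounded independently of the magnetic field. A sufficiently fine grid therefore gives (b). ∎

The theorem applies to every feedback law $B=\mathfrak B(t,f(t))$ whose closed loop produces a field in $\mathbb F_T$ that depends continuously on the datum.

## 5 Exchange of energy and prescribed flow maps

By Proposition 13, the proof of Lemma 8(a) also works for bounded matrix fields $A(\theta,x)$ whose $x$-derivatives of all orders are continuous. From now on we allow this dependence on $\theta$. We write $j$ for the current of $f^Z_\theta$.

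### 5.1 Forces that do no net work

**Lemma 15.** *Let $A_1,A_2$ be supported, as functions of $x$, in disjoint compact sets $S_1,S_2$. Put $D_i=D_{A_i}$ and*
$$
H_i(x)=-\int\nabla\Gamma(x-y)A_i(y)j(y)\,dy,\qquad x\notin S_i .
$$
*Then, uniformly for $Z$ in bounded subsets of $\mathcal R_\infty$,*

$$
\mathrm e^{-hD_2}\mathrm e^{-hD_1}\mathrm e^{hD_2}\mathrm e^{hD_1}Z=Z+h^2\big(0,(A_2^TH_1-A_1^TH_2)(X)\big)+o(h^2).
$$

**Proof.** Denote the successive configurations by $Z^1,\dots,Z^4$. Fix $\theta$ and put $\Omega_i=\{z:X_\theta(z)\in S_i\}$. The flow of $D_i$ moves only the particles with labels in $\Omega_i$, and they remain in $S_i$.

On $\Omega_1$ we compare $\mathrm e^{-sD_1}Z^2$ with $\mathrm e^{-sD_1}Z^1$ for $0\le s\le h$. They agree at $s=0$ and end at $Z^3$ and $Z$, respectively. Let $\Delta(s)$ be their difference and $d$ its supremum over $[0,h]\times\Omega_1$.

The particles of $\Omega_2$ are at $X+hA_2(X)V+O(h^2)$ in the first configuration and at $X$ in the second. Their fields on $S_1$ therefore differ by $hH_2+O(h^2)$. All remaining differences are $O(\omega(d))$ by Lemma 2. Thus (6) gives

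$$
\dot\Delta=-h\big(0,(A_1^TH_2)(X)\big)+O\big(h^2+\omega(d)\big).
$$

The trivial bound $d=O(h)$ first improves to $d=O(h^2|\ln h|)$. Inserting this again yields $Z^3-Z=-h^2(0,A_1^TH_2)+O(h^3|\ln h|^2)$ on $\Omega_1$, where $Z^4=Z^3$.

On $\Omega_2$ we compare $\mathrm e^{-sD_2}Z^3$ with $\mathrm e^{-sD_2}Z^2$ in the same way. Now the fields of $\Omega_1$ differ by $-hH_1+O(h^2)$, and this gives the other term. ∎

**Proposition 16.** *Let $Z\in\mathcal R_\infty$ and $\phi,\phi'\in C(\Theta\times\mathbb R^3;\mathbb R^3)$. Then $(0,F(X))$ is tangent to $\mathcal R_\infty$ at $Z$ for*
$$
F=\phi\,\langle\phi',j\rangle-\phi'\,\langle\phi,j\rangle .
$$

**Proof.** For a continuous matrix kernel $k(\theta,x,y)$ put

$$
F_k(x)=\int\big(k(x,y)-k(y,x)^T\big)j(y)\,dy .
$$

The kernels for which both vectors $\pm(0,F_k(X))$ are tangent at $Z$ form a linear space $\mathcal L$. It is closed under locally uniform limits.

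Since $\nabla\Gamma$ is even and symmetric, Lemma 15 shows that $\mathcal L$ contains $A_1(x)^T\nabla\Gamma(x-y)A_2(y)$. In particular, it contains

$$
c(\theta)\,a_1(x)\,a_2(y)\,(\nabla\Gamma)_{pq}(x-y)\,e_i\otimes e_l
$$

for continuous $c$, test functions $a_1,a_2$ with disjoint supports, and all indices. Sums of the products $c\,a_1a_2$ approximate every continuous function with compact support off the diagonal $x=y$, with supports staying away from it. Since $\sum_{p,q}(\nabla\Gamma)_{pq}^2>0$, the space $\mathcal L$ contains every kernel that vanishes near the diagonal.

Cutting off a kernel within distance $r$ of the diagonal changes $F_k(X)$ by $O(r^3)$, because $j$ is bounded. So $\mathcal L$ contains all continuous kernels. We take $k=\phi(x)\otimes\phi'(y)$. ∎

### 5.2 The centre of mass as an energy reservoir

For a state $f$ put

$$
M=\int f\,dz,\qquad P=\int v_1f\,dz,\qquad \mathcal E^*=\mathcal E-\frac{P^2}{2M}.
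$$

A *boost* is a map $Z\mapsto Z+(0,\beta(\theta)e_1)$ with $\beta\in C(\Theta)$. Boosts preserve $\mathcal E^*$. The set

$$
\mathcal U=\{Z\in\mathcal C:\ \mathcal E^*(f^Z_\theta)<\mathcal E(\theta)\text{ for all }\theta\}
$$

is open in $\mathcal C$. Each $Z\in\mathcal U$ has a unique boost $\Pi Z$ whose states have energy $\mathcal E(\theta)$ and $P>0$. The map $\Pi$ is continuous. Hence

$$
\mathcal S=\{Z\in\mathcal U:\ \Pi Z\in\mathcal R_\infty\}
$$

is closed in $\mathcal U$ and invariant under boosts. All configurations in $\mathcal R_\infty$ have the energies $\mathcal E(\theta)$, so those with $P>0$ for all $\theta$ belong to $\mathcal S$.

An *isotopy* is a curve in $\mathcal C$ that solves $\dot Z_\theta=Y(t,\theta,Z_\theta)$ on each of finitely many time intervals. Here $Y$ is continuous and divergence-free in $z$, and locally it has modulus of continuity $C\omega$ in $z$, uniformly in $(t,\theta)$. The isotopy is *smooth* if $Y$ grows at most linearly and all its $z$-derivatives are continuous.

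**Proposition 17.** *An isotopy in $\mathcal U$ that starts in $\mathcal S$ stays in $\mathcal S$.*

**Proof.** *Step 1 – Tangent vectors.* Let $Z\in\mathcal S$ and write $\Pi Z=Z+(0,\beta e_1)$. Boost directions are tangent to $\mathcal S$.

We claim that $T_{\mathcal R_\infty}(\Pi Z)\subset T_{\mathcal S}(Z)$. Let $\xi$ be in the first cone and let $Z'\in\mathcal S$ be near $Z$. There is a point $\Pi Z'+h\xi+o(h)$ in $\mathcal R_\infty$. It has $P>0$ and so lies in $\mathcal S$. Undoing the boost from $Z'$ to $\Pi Z'$ gives a point $Z'+h\xi+o(h)$ in $\mathcal S$, as claimed.

Apply Proposition 16 at $\Pi Z$ with $\phi'=e_1/P$, and add a boost direction. This shows that $(0,F(\theta,X))\in T_{\mathcal S}(Z)$ for every continuous $F$. Next use $D_A$ with $A=A(\theta)$ independent of $x$, and subtract the force $A^TE^Z$. We get

$$
\big(A(\theta)(V+\beta e_1),\,0\big)\in T_{\mathcal S}(Z)\qquad\text{for all continuous }A. \tag{11}
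$$

*Step 2 – A Lie algebra.* Let $\mathfrak L$ be the set of polynomial divergence-free fields $Y$ on $\mathbb R^6$ such that $c(\theta)Y(Z)\in T_{\mathcal S}(Z)$ for all $c\in C(\Theta)$ and $Z\in\mathcal S$. This is a linear space. By Lemma 4, the local flows of $cY$ and $Y'$ preserve $\mathcal S$ for $Y,Y'\in\mathfrak L$. Their commutator shows that $[Y,Y']\in\mathfrak L$.

By Step 1, $\mathfrak L$ contains every polynomial field $F(x)\cdot\partial_v$, as well as $v_2\partial_{x_i}$ and $v_3\partial_{x_i}$. So it contains $\partial_{x_i}=[\partial_{v_2},v_2\partial_{x_i}]$. Subtracting the term $c\beta\,\partial_{x_i}$ in (11), we find $v_1\partial_{x_i}\in\mathfrak L$.

The fields $x_i\partial_{v_k}$ and $v_k\partial_{x_i}$ generate $\mathfrak{sl}_6(\mathbb R)$. Hence the homogeneous elements of $\mathfrak L$ of degree $n\ge1$ form an $SL_6(\mathbb R)$-invariant space. It contains $x_1^n\partial_{v_1}$, and therefore all shear fields $(\xi\cdot z)^nw$ with $\xi\cdot w=0$.

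These shears span the homogeneous divergence-free fields of degree $n$. This is due to Andersén [4]; here is a short proof. A linear functional $L$ on homogeneous fields of degree $n$ satisfies $L((\xi\cdot z)^nw)=q(\xi)\cdot w$ for a polynomial map $q$. If $L$ annihilates the shears, then $q(\xi)=p(\xi)\xi$ with a polynomial $p$. The fields $(\xi\cdot z)^nw$ span the whole space and have divergence $n(\xi\cdot w)(\xi\cdot z)^{n-1}$. So $L$ factors through the divergence.

*Step 3 – Conclusion.* Every continuous divergence-free field on $\mathbb R^6$ is a locally uniform limit of polynomial ones. To see this, mollify, write the field as the divergence of a skew-symmetric matrix field, and approximate that matrix field by polynomials in $C^1$. Using a partition of unity on $\Theta$, we conclude that the generator of an isotopy is tangent to $\mathcal S$. Lemma 4(b) completes the proof. ∎

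We will use the volume-preserving scaling $\sigma_s(x,v)=(x/s,sv)$. It multiplies $\mathcal E_{\rm kin}$ and $P^2$ by $s^2$, and $\mathcal E_{\rm pot}$ by $s$. Hence

$$
\mathcal E(f\circ\sigma_s^{-1})\le s\,\mathcal E(f),\qquad \mathcal E^*(f\circ\sigma_s^{-1})\le s\,\mathcal E^*(f),\qquad 0<s\le1. \tag{12}
$$

**Theorem 18.** *Let $\Phi$ be the endpoint of a smooth isotopy that starts at the identity. Then $\Phi\in\mathcal R_\infty$ if and only if $\mathcal E(\theta\circ\Phi_\theta^{-1})=\mathcal E(\theta)$ for all $\theta\in\Theta$.*

**Proof.** Necessity follows from conservation of energy. Assume now that the energies agree.

*Step 1 – Producing momentum.* Let $Z$ be $\mathrm{id}$ or $\Phi$. We construct an energy-preserving isotopy from $Z$ to a configuration $Z^\sharp$ with $P>0$, such that $Z\in\mathcal R_\infty$ if and only if $Z^\sharp\in\mathcal R_\infty$.

First follow the drift $D$. This is possible for all times by Lemma 3(a). Let $\bar x$ be the centre of mass and $\bar v$ the constant mean velocity. Then

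$$
\frac{d}{dt}\int(x-\bar x)\cdot v\,f\,dz=\int|v-\bar v|^2f\,dz+\mathcal E_{\rm pot}\ge\mathcal E-\tfrac12M|\bar v|^2 .
$$

The right-hand side is constant in time, positive and continuous in $\theta$. So at some time the integral on the left is positive for all $\theta$.

At that time put $\phi=(x-\bar x)/\|x-\bar x\|_{L^2(\rho)}$ and $\phi'=e_1/\sqrt M$. These fields are orthonormal in $L^2(\rho)$. Let $p=\langle\phi,j\rangle$ and $q=\langle\phi',j\rangle$, and solve

$$
\dot X=0,\qquad\dot V=c(\theta)\big(p\,\phi'-q\,\phi\big)(X).
$$

Then $\dot p=-cq$ and $\dot q=cp$, so the solution is global. The energy is constant because the force does no net work. Initially $p>0$, and we choose $c=\pi/2-\arctan(q/p)$ with these initial values. At time $1$ we then have $P=\sqrt M\,q>0$.

Both vector fields used in this step are regular. By Lemma 8 and Proposition 16, they and their negatives are tangent to $\mathcal R_\infty$. Lemma 4(b) gives the asserted equivalence.

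*Step 2 – Connecting inside $\mathcal U$.* We have $\mathrm{id}^\sharp\in\mathcal S$, $\Phi^\sharp\in\mathcal U$ and $\Pi\Phi^\sharp=\Phi^\sharp$. Concatenation gives an isotopy $Z(t)$ from $\mathrm{id}^\sharp$ to $\Phi^\sharp$. By (12), the isotopy $\sigma_{s_0}Z(t)$ lies in $\mathcal U$ if $s_0$ is small. So do the curves $\sigma_s\mathrm{id}^\sharp$ and $\sigma_s\Phi^\sharp$ for $s_0\le s\le1$.

These three curves join $\mathrm{id}^\sharp$ to $\Phi^\sharp$. Proposition 17 gives $\Phi^\sharp\in\mathcal S$. Hence $\Phi^\sharp\in\mathcal R_\infty$, and by Step 1 also $\Phi\in\mathcal R_\infty$. ∎

## 6 The closure of the solution operators

We must approximate rearrangements by smooth flows that depend continuously on $\theta$. For a single pair of functions this is done by permuting cubes, as in [7, 14]. To obtain continuity, we apply different permutations in different thin layers.

**Lemma 19.** *Let $\theta\mapsto g_\theta\in L^1(\mathbb R^6)$ be continuous, with supports in a common ball, and let each $g_\theta\ge0$ be equimeasurable with $\theta$. For every $\eta>0$ there is a smooth isotopy from the identity to some $\Phi$ with*
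$$
\|f^\Phi_\theta-g_\theta\|_{L^1}\le\eta,\qquad\mathcal E(f^\Phi_\theta)\le\mathcal E(g_\theta)+\eta\qquad\text{for all }\theta\in\Theta .
$$

**Proof.** *Step 1 – Permutations.* Let $Q$ be a cube that contains all supports. Divide it into congruent cubes $Q_i$, and let $\mathsf A$ denote averaging over these cubes. Given $\varepsilon>0$, take the division so fine that $\mathsf A$ changes every $\theta$ and every $g_\theta$ by at most $\varepsilon$ in $L^1$.

Since $\theta^*=g_\theta^*$, we have $\|(\mathsf A\theta)^*-(\mathsf Ag_\theta)^*\|_{L^1}\le2\varepsilon$. Sorting the values on the cubes gives a permutation of the $Q_i$ that maps $\mathsf A\theta$ to within $2\varepsilon$ of $\mathsf Ag_\theta$. By compactness there are permutations $\pi_1,\dots,\pi_N$ and a partition of unity $\chi_1,\dots,\chi_N$ on $\Theta$ such that $\pi_k$ achieves the error $3\varepsilon$ on $\operatorname{supp}\chi_k$.

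*Step 2 – Layers.* Slice each $Q_i$ into $m$ congruent slabs perpendicular to the first coordinate axis. Shrink each slab about its centre to a closed box with the fraction $1-1/m$ of its volume. The $l$-th boxes of all cubes form *layer $l$*.

For each $k$ and $l$ there is a smooth volume-preserving flow $\Psi^{k,l}_t$, $0\le t\le1$, with the following properties:

- it fixes the boxes of all other layers pointwise;
- at $t=1$ it permutes the boxes of layer $l$ by translations, according to $\pi_k$;
- it is supported in a ball that does not depend on $m$.

To construct it, slide layer $l$ far away from $Q$ along the second axis. Spread its boxes apart by dilating the set of their centres. Permute the centres along paths without collisions, contract, and slide back. The paths and the dilation factor can be chosen independently of $m$, since each box is contained in a translate of $Q_1$. The boxes stay disjoint throughout. Such a motion is generated by a smooth divergence-free field: near each box, cut off a skew-symmetric potential of its constant velocity.

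*Step 3 – Continuous selection.* Put $s_0=0$, $s_k=\chi_1+\dots+\chi_k$ and

$$
a_{kl}(\theta)=m\,\big|[s_{k-1}(\theta),s_k(\theta)]\cap[\tfrac{l-1}m,\tfrac lm]\big| .
$$

Let $\Phi_\theta$ be the composition of all maps $\Psi^{k,l}_{a_{kl}(\theta)}$ in a fixed order. Then $\Phi$ is the endpoint of a smooth isotopy.

For all but at most $N$ layers, one of the numbers $a_{kl}(\theta)$ equals $1$ and the others vanish. On such a layer, $\Phi_\theta$ acts by a permutation $\pi_k$ with $\chi_k(\theta)>0$. Let $W_\theta$ be the union of these layers. Then

$$
\|f^\Phi_\theta-g_\theta\|_{L^1(W_\theta)}\le5\varepsilon,\qquad|Q\setminus W_\theta|\le(N+1)|Q|/m .
$$

Outside $W_\theta$, both functions have mass $O((N+1)/m)$ and are supported in a ball independent of $m$. The energy is $L^1$-Lipschitz on uniformly bounded functions supported in a fixed ball. We choose first $\varepsilon$ small and then $m$ large. ∎

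**Theorem 20.** *Let $\Theta$ be an ensemble and $1\le p<\infty$. Let $\theta\mapsto g_\theta\in L^1(\mathbb R^6)$ be continuous, with $g_\theta\ge0$ and supports in a common ball. The following statements are equivalent.*

(a) *For every $\varepsilon>0$ there are $T>0$ and $B\in\mathbb M_T$ with*
$$
\sup_{\theta\in\Theta}\|f_{B,\theta}(T)-g_\theta\|_{L^p}<\varepsilon .
$$

(b) *For every $\theta\in\Theta$, the function $g_\theta$ is equimeasurable with $\theta$, and $\mathcal E(g_\theta)\le\mathcal E(\theta)$.*

*If (b) holds, then for each $\varepsilon$ every sufficiently large $T$ can be used in (a).*

**Proof.** Assume (a). Since $f_{B,\theta}(T)^*=\theta^*$ and rearrangement is a contraction, $g_\theta^*=\theta^*$. Fatou's lemma, applied to both terms of the energy along an almost everywhere convergent sequence, gives $\mathcal E(g_\theta)\le\mathcal E(\theta)$.

Assume (b). All functions involved are uniformly bounded, so it suffices to treat $p=1$. Choose $s<1$ such that $\|g_\theta\circ\sigma_s^{-1}-g_\theta\|_{L^1}<\varepsilon/4$ for all $\theta$. Apply Lemma 19 with $\eta<\varepsilon/4$ and $s\eta<(1-s)\min_\Theta\mathcal E$, and compose with $\sigma_s$. By (12) we obtain the endpoint of a smooth isotopy whose states $u_\theta$ satisfy

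$$
\|u_\theta-g_\theta\|_{L^1}<\varepsilon/2,\qquad\mathcal E(u_\theta)<\mathcal E(\theta).
$$

We give the missing energy to a small amount of mass. The functions $\rho_{u_\theta}$ are continuous, nonzero and uniformly bounded. As in Step 2 of Proposition 13, finitely many small balls about points of a dense sequence carry positive mass for every $\theta$. So there is $\zeta\in C_c^\infty(\mathbb R^3)$, with support of arbitrarily small measure, such that $\langle\zeta^2,\rho_{u_\theta}\rangle>0$ for all $\theta$.

After the shear $v\mapsto v+\beta\zeta(x)e_1$, the energy is

$$
\mathcal E(u_\theta)+\beta\langle\zeta e_1,j_{u_\theta}\rangle+\tfrac12\beta^2\langle\zeta^2,\rho_{u_\theta}\rangle .
$$

It equals $\mathcal E(\theta)$ for exactly one $\beta(\theta)>0$, and this number is continuous in $\theta$. The shear changes $u_\theta$ in $L^1$ by at most twice the mass over $\operatorname{supp}\zeta$. We make this change less than $\varepsilon/4$.

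The resulting family of diffeomorphisms satisfies the assumptions of Theorem 18. Lemma 3(b) gives (a), and Lemma 8(b) gives the statement about $T$. ∎

## 7 The tracking problem with an unknown initial datum

Let $f_d\in C_c^2(\mathbb R^6)$ be nonnegative, and put

$$
J_T(\theta,B)=\tfrac12\|f_{B,\theta}(T)-f_d\|_{L^2}^2 .
$$

The fields in [15] belong to $\mathcal V=L^2(0,T;W^{2,\beta}\cap H^1)$ with $\beta>3$. By [15, Sects. 3.4 and 4], each $B\in\mathcal V$ induces a unique strong solution, and $J_T(\theta,\cdot)$ is continuous on $\mathcal V$.

**Corollary 21.** *Let $\Theta$ be an ensemble.*

(a) *For every $T>0$ and every Borel probability measure $\mathbb P$ on $\Theta$,*

$$
\inf_{B\in\mathbb M_T}\int_\Theta J_T(\theta,B)\,d\mathbb P(\theta)=\int_\Theta\ \inf_{B\in\mathcal V}J_T(\theta,B)\,d\mathbb P(\theta).
$$

(b) *The worst-case cost $\inf_{B\in\mathbb M_T}\sup_{\theta\in\Theta}J_T(\theta,B)$ tends to zero as $T\to\infty$ if and only if every $\theta\in\Theta$ is equimeasurable with $f_d$ and satisfies $\mathcal E(\theta)\ge\mathcal E(f_d)$.*

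**Proof.** (a) The inequality "$\ge$" is clear. Let $(B_k)$ be a sequence of smooth compactly supported fields that is dense in $\mathcal V$. The integrand on the right is $J_*(\theta)=\inf_kJ_T(\theta,B_k)$, a Borel function.

The Borel sets $\{J_T(\cdot,B_k)<J_*+\varepsilon\}$ cover $\Theta$. By inner regularity, finitely many of them contain pairwise disjoint compact sets $\Theta_k$ of total measure greater than $1-\varepsilon$. The union of the $\Theta_k$ is an ensemble, and the assignment $B_\theta=B_k$ for $\theta\in\Theta_k$ is continuous on it. Theorem 14 gives one $B\in\mathbb M_T$ with $J_T(\theta,B)<J_*(\theta)+2\varepsilon$ on this union. On the rest of $\Theta$, the cost is bounded independently of $B$ because the $L^2$-norm is conserved. Now let $\varepsilon\to0$.

(b) This is Theorem 20 with $g_\theta=f_d$ and $p=2$. ∎

Finally, we remove the dependence of the field on the ensemble. For a nonzero, nonnegative $\theta\in C_c^2$, put $\theta^\circ=\theta^*\circ\sigma_s^{-1}$, where $s>0$ is the unique solution of

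$$
s^2\mathcal E_{\rm kin}(\theta^*)+s\,\mathcal E_{\rm pot}(\theta^*)=\mathcal E(\theta).
$$

The state $\theta^\circ$ is equimeasurable with $\theta$, has the same energy, and depends only on these two invariants.

**Corollary 22.** *There are a smooth divergence-free field $B$ on $[0,\infty[\times\mathbb R^3$ and times $T_n\to\infty$ with the following property. For every nonzero, nonnegative $\theta\in C_c^3(\mathbb R^6)$ and every $1\le p<\infty$,*
$$
f_{B,\theta}(T_n)\to\theta^\circ\quad\text{in }L^p(\mathbb R^6).
$$

**Proof.** Let $\Theta_n$ consist of the nonnegative $C^2$ functions that are supported in $\{|z|\le n\}$ and satisfy

$$
\|\theta\|_{C^2_b}+\operatorname{Lip}(D^2\theta)\le n,\qquad\|\theta\|_{L^1}\ge1/n .
$$

By the Arzelà–Ascoli theorem these sets are ensembles for large $n$. They increase with $n$ and cover all data in the statement.

Suppose that $B$ has been constructed up to time $T_{n-1}$. The states $f_{B,\theta}(T_{n-1})$ with $\theta\in\Theta_n$ form an ensemble. On it, the map $f\mapsto f^\circ$ is $L^1$-continuous, has uniformly bounded supports, and sends $f_{B,\theta}(T_{n-1})$ to $\theta^\circ$. By Theorem 20 we can prolong $B$ up to a time $T_n\ge T_{n-1}+1$ so that

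$$
\|f_{B,\theta}(T_n)-\theta^\circ\|_{L^1}<1/n\qquad\text{for all }\theta\in\Theta_n .
$$

The pieces vanish near their endpoints, so $B$ is smooth. Interpolation with the $L^\infty$-bound gives the other exponents. ∎

## References

[1] A. Agrachev, Yu. Baryshnikov, A. Sarychev, *Ensemble controllability by Lie algebraic methods*, ESAIM Control Optim. Calc. Var. **22** (2016), 921–938.

[2] A. Agrachev, B. Kazandjian, *Approximate controllability on the group of volume-preserving diffeomorphisms*, arXiv:2601.16939.

[3] G. Albi, G. Dimarco, F. Ferrarese, L. Pareschi, *Robust feedback control of collisional plasma dynamics in presence of uncertainties*, arXiv:2505.19992.

[4] E. Andersén, *Volume-preserving automorphisms of $\mathbb C^n$*, Complex Variables Theory Appl. **14** (1990), 223–235.

[5] J. Batt, *Global symmetric solutions of the initial value problem of stellar dynamics*, J. Differential Equations **25** (1977), 342–364.

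[6] K. Beauchard, E. Pozzoli, *Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms*, arXiv:2410.02383.

[7] Y. Brenier, W. Gangbo, *$L^p$ approximation of maps by diffeomorphisms*, Calc. Var. **16** (2003), 147–164.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley (1983).

[9] T. Furuya, M. V. de Hoop, G. Peyré, *Transformers are universal in-context learners*, ICLR (2025).

[10] B. Geshkovski, P. Rigollet, D. Ruiz-Balet, *Measure-to-measure interpolation using Transformers*, arXiv:2411.04551.

[11] O. Glass, *On the controllability of the Vlasov–Poisson system*, J. Differential Equations **195** (2003), 332–379.

[12] O. Glass, D. Han-Kwan, *On the controllability of the Vlasov–Poisson system in the presence of external force fields*, J. Differential Equations **252** (2012), 5453–5491.

[13] V. Jurdjevic, *Geometric Control Theory*, Cambridge Univ. Press (1997).

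[14] B. Kazandjian, E. Pozzoli, M. Sigalotti, *Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations*, arXiv:2509.24960.

[15] P. Knopf, *Optimal control of a Vlasov–Poisson plasma by an external magnetic field*, Calc. Var. **57** (2018), 134; arXiv:1808.00547.

[16] P. Knopf, J. Weber, *Optimal control of a Vlasov–Poisson plasma by fixed magnetic field coils*, Appl. Math. Optim. **81** (2020), 961–988.

[17] R. Kurth, *Das Anfangswertproblem der Stellardynamik*, Z. Astrophys. **30** (1952), 213–229.

[18] J.-S. Li, N. Khaneja, *Ensemble control of Bloch equations*, IEEE Trans. Automat. Control **54** (2009), 528–536.

[19] E. H. Lieb, M. Loss, *Analysis*, second edition, Amer. Math. Soc. (2001).

[20] P.-L. Lions, B. Perthame, *Propagation of moments and regularity for the 3-dimensional Vlasov–Poisson system*, Invent. Math. **105** (1991), 415–430.

[21] G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl. **86** (2006), 68–79.

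[22] R. H. Martin, Jr., *Differential equations on closed subsets of a Banach space*, Trans. Amer. Math. Soc. **179** (1973), 399–414.

[23] K. Pfaffelmoser, *Global classical solutions of the Vlasov–Poisson system in three dimensions for general initial data*, J. Differential Equations **95** (1992), 281–303.

[24] J. Schaeffer, *Global existence of smooth solutions to the Vlasov–Poisson system in three dimensions*, Comm. Partial Differential Equations **16** (1991), 1313–1335.

[25] X. Xia, Q. Li, W. Mou, *Provable imitation learning for control of instability in partially-observed Vlasov–Poisson equations*, arXiv:2605.05081.
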